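# The Price of Convexity in Bandwidth-Constrained Distributed Estimation: Gaussian Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scalar parameter, known to lie in an interval $L$ noise standard deviations long, is observed in Gaussian noise by $N$ sensors that quantize without feedback. Interval quantizers give a concave log-likelihood, but they need about $\log_2 L$ bits per sensor to approach the variance of the sample mean. We determine how much of this cost is forced by convexity. Consider all $K$-level quantizers and all consistent estimators that minimize a sum of per-sensor convex losses, with the design fixed as $N\to\infty$. The best worst-case asymptotic variance is of order $1+K^{-2}\ln L$ times that of the sample mean, up to a factor $(\ln\ln L)^{3/2}$ in the lower bound. To come within any fixed factor greater than one of the sample mean, $\frac12\log_2\ln L+O(1)$ bits per sensor are necessary and sufficient. If the variance is averaged over the interval, one bit suffices for a constant factor. If the objective must be the log-likelihood, concave for every set of messages, the variance factor has exact order $1+L/K^2$. In that case, allowing different sensors to have different fixed message lengths gives an optimal per-bit Cramér–Rao bound of $(1+o(1))\log_2\ln L$ times the noise variance.**

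***Index Terms*—Convex optimization, M-estimation, parameter estimation, quantization, wireless sensor networks.**

## I. Introduction

An estimator for a wireless sensor network should use few bits and have a variance close to that of the unquantized sample mean. It should also be easy to compute. A sum of convex functions, one per sensor, is the natural objective for this purpose. It has no spurious local minima, and it can be minimized inside the network by consensus or subgradient iterations [9], [10].

Ribeiro and Giannakis [1] studied these three requirements for a Gaussian mean, building on [2]. Their quantizers have intervals as cells, so their log-likelihoods are concave. The cost of these designs grows with the range $L$ of the parameter in noise units, or equivalently with the signal-to-noise ratio $\gamma=L^2$. With one threshold per sensor, the average variance is at least about $0.55L$ times that of the sample mean. Their multilevel quantizer removes this factor with $\log_2L+O(1)$ bits per sensor.

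Later work removed the dependence on $L$ by other means. With feedback, one bit per sensor attains the optimal factor $\pi/2$ [3]. Without feedback, the Gray-code scheme of Cai and Wei [4] attains a constant factor, and non-adaptive one-bit schemes are now known to be order-optimal even under moment assumptions [5], [6]. These schemes reuse each message in distant regions, as do the periodic quantizers of [7]. Their decoders first locate the parameter and then refine it, rather than minimizing a sum of convex losses. The estimator of Luo [8] is linear, but its variance bound grows with the square of the range. Limits of convex estimation are known for unquantized regression [12], [13]. We are not aware of any that cover all quantizers.

This paper determines the bandwidth that convexity itself requires. We first show that *a convex estimator based on one bit per sensor reduces the factor $L$ to $O(\ln L)$ in the worst case and to $O(1)$ on average* (Section III). We then show that *$\frac12\log_2\ln L+O(1)$ bits suffice to approach the sample mean* (Section IV). Our main result is the converse: *no choice of quantizers and convex losses can do so with fewer bits* (Section V). The same argument settles the case of the maximum-likelihood estimator (MLE) with a concave log-likelihood (Section VI). Section VII concludes the paper.

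Table I collects the results. Its last column gives, up to an additive constant, the bits per sensor needed for any fixed variance factor greater than one.

**Table I. Worst-case asymptotic variance relative to the sample mean**

| Requirement | Order of the factor with $K$ levels | Bits per sensor |
|---|---|---|
| Each sensor's log-likelihood is concave, as in [1] | $1+L/K$ | $\log_2L$ |
| The network's log-likelihood is concave | $1+L/K^2$ | $\frac12\log_2L$ |
| The objective is any sum of convex losses | $1+(\ln L)/K^2$, within a factor $(\ln\ln L)^{3/2}$ | $\frac12\log_2\ln L$ |

## II. Problem Statement

Sensor $n$ observes

$$x(n)=\theta+w(n),\qquad n=0,\dots,N-1, \tag{1}$$

where the $w(n)$ are independent Gaussian variables with mean zero and known variance. We take the variance to be one and let $\theta\in[0,L]$ with $L\ge16$. The sample mean then has variance $1/N$. We write $\phi$ for the standard Gaussian density. The symbols $c$ and $C$ denote positive absolute constants, and $C_\epsilon$ depends only on $\epsilon$. Their values may change from line to line.

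A *design* has finitely many sensor types $k$, with positive rational frequencies $\rho_k$ that sum to one. The number of types is unrestricted. Exactly $\rho_kN$ sensors have type $k$, and the type $k_n$ of sensor $n$ is known at the destination. We write $\langle a_k\rangle:=\sum_k\rho_ka_k$.

A sensor of type $k$ maps its observation to a message $y$ from an alphabet of at most $K_k$ symbols, where $K_k\geq2$. The map is any measurable rule and may use private randomness. Except in Section VI-B, all $K_k$ equal $K$.

Let $q_{k,y}(\theta)$ be the probability of message $y$. After discarding messages that never occur, each $q_{k,y}$ is positive and smooth. For every function $g$ of the message,

$$\sum_yq'_{k,y}(\theta)g(y)=\mathrm E_\theta[w\,g(y)]. \tag{2}$$

A *convex estimator* has the form

$$\hat\theta\in\arg\min_{t\in[0,L]}\ \sum_{n=0}^{N-1}\ell_{k_n,y(n)}(t), \tag{3}$$

where each $\ell_{k,y}$ is a finite convex function on $[0,L]$. We require Fisher consistency: for every $\theta\in(0,L)$, the expected objective is minimized at $t=\theta$. The design and the losses may depend on $L$, but not on $N$.

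Let $\psi_{k,y}$ be the right derivative of $\ell_{k,y}$, and define

$$V_k(\theta):=\mathrm{var}_\theta[\psi_{k,y}(\theta)],\qquad S_k(\theta):=-\mathrm E_\theta[w\,\psi_{k,y}(\theta)], \tag{4}$$

with $V:=\langle V_k\rangle$ and $S:=\langle S_k\rangle$. The next proposition is the classical variance formula for M-estimators [11], adapted to this setting.

**Proposition 1:** For a convex estimator, every $\psi_{k,y}$ is continuous on $(0,L)$. Moreover, $0\le S\le\sqrt V$ and

$$\langle\mathrm E_\theta\psi_{k,y}(\theta)\rangle=0. \tag{5}$$

If $S(\theta)>0$, then $\sqrt N(\hat\theta-\theta)$ is asymptotically Gaussian with mean zero and variance

$$v(\theta):=V(\theta)/S^2(\theta)\ge1. \tag{6}$$

*Proof:* See Appendix A.

We set $v(\theta)=\infty$ when $S(\theta)=0$. Our two performance measures are

$$v_{\max}:=\sup_{0<\theta<L}v(\theta),\qquad \bar v:=\frac1L\int_0^Lv(\theta)\,d\theta. \tag{7}$$

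The second is the weighted variance of [1] with a uniform weight. Let $v^*(K,L)$ be the infimum of $v_{\max}$ over all $K$-level designs and all convex estimators.

## III. Convex Estimation From One Bit per Sensor

Assign a real value $g_k(y)$ to each message, and put $M(t):=\sum_k\mathrm E_tg_k(y)$. If $M'>0$, then

$$\psi_{k,y}(t)=M(t)-g_k(y)/\rho_k \tag{8}$$

defines a convex estimator. It applies $M^{-1}$ to one weighted sum of the messages, and

$$v(\theta)=\frac{\sum_k\rho_k^{-1}\mathrm{var}_\theta(g_k)}{M'(\theta)^2}. \tag{9}$$

We will keep $M$ increasing with only $O(\ln L)$ types by letting its slope range over many orders of magnitude. The slope must change gradually. Otherwise, noise carries the variance of a large step into a region where the slope is small.

Define words over the integers by

$$\omega_0=(0),\qquad\omega_j=(j)\,\omega_{j-1}\,(j)\,\omega_{j-1}\,(j). \tag{10}$$

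For example, $\omega_2=(2,1,0,1,0,1,2,1,0,1,0,1,2)$. Take $D=\lceil\log_2L\rceil$. The word $\omega_D$ has $2^{D+2}-3\ge L+2$ entries, and neighboring entries differ by one. For $j<D$, each copy of $\omega_j$ in its recursive expansion is followed immediately by an entry $j+1$.

Put $P=K-1$. Starting from $0$, allot $P$ consecutive integers to each entry of $\omega_D$. The *level* of an allotted integer is the value of its entry.

For $0\le j\le D$ and $m\in\{1,2,3\}$, with only $m=1$ when $j=0$, define the *counter* $(j,m)$. It is a step function of $x$ that starts at zero and changes as follows.

- **[S1]** In every copy of $\omega_j$, it rises by one at each integer allotted to the $m$th occurrence of $j$.
- **[S2]** It falls by one at each integer allotted to the entry following that copy, if there is one.

A counter takes values in $\{0,\dots,P\}$, so it is a $K$-level quantizer. Let $g_{j,m}$ be $4^j$ times its value.

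**Lemma 1:** There is a Lipschitz function $\nu$ with $|\nu'|\le1/P$ such that $\mu:=4^\nu$ satisfies, on $[0,L]$,

$$M'\ge c_1\mu,\qquad\sum_{j,m}\mathrm{var}_t(g_{j,m})\le C\mu^2,\qquad\sum_{j,m}2^{j/2}\mathrm{var}_t(g_{j,m})\le C2^{\nu/2}\mu^2, \tag{11}$$

where $c_1>0$ is absolute. If $K=2$, then also $\int_0^L2^{\nu(t)/2}dt\le CL$.

*Proof:* See Appendix B.

**Theorem 1:** For every $L\ge16$ there is a one-bit design with a convex estimator for which

$$v_{\max}\le C\ln L\qquad\text{and}\qquad\bar v\le C. \tag{12}$$

*Proof:* Use the counters with $K=2$ and the estimator (8). Choose frequencies with $\rho_{j,m}\ge c\max\{(D+1)^{-1},2^{-j/2}\}$. This is possible because both expressions have bounded sums over $(j,m)$. By (9) and (11),

$$v(\theta)\le C\min\{D+1,\,2^{\nu(\theta)/2}\}.$$

The first term bounds $v_{\max}$. The second term and Lemma 1 bound $\bar v$. □

Thus the linear growth of the weighted variance in [1, eq. (26)] can be removed entirely with the same bandwidth and a convex objective.

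## IV. Convex Estimation From Several Bits per Sensor

To approach the sample mean at every $\theta$, we let most sensors send a finely quantized observation modulo a period $\Pi$ proportional to $K$. The natural estimating function for such a message is periodic. It rises with slope one near the reported value, so it must fall elsewhere. If the fall is spread over the rest of the period, its slope is only of order $1/K$.

A small group of counters supplies the increasing function $M$ that offsets this fall. The periodic sensors can then be given a weight of order $K$ relative to the counters. This divides the counters' contribution to the variance by a factor of order $K^2$.

**Theorem 2:** For every $\epsilon>0$, $K\ge2$ and $L\ge16$,

$$v^*(K,L)\le1+\epsilon+C_\epsilon\frac{\ln L}{K^2}. \tag{13}$$

The bound is achieved with deterministic quantizers.

*Proof:* See Appendix C.

## V. A Lower Bound for All Convex Estimators

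We now show that the quantity $K^{-2}\ln L$ in (13) governs every convex estimator.

**Theorem 3:** If a $K$-level design with a convex estimator has $v_{\max}\le\Lambda$, then

$$\ln L\le CK^2\min\left\{\Lambda^4,\ \Lambda\ln^{3/2}(K\Lambda)\right\}. \tag{14}$$

*Proof:* See Appendix D.

The proof follows the $K$ numbers $\psi_{k,y}(\theta)$ of each sensor as $\theta$ increases. Convexity allows them to move only upward, and a small variance forces them to move. By (5), however, their overall mean stays at zero. Some sensors must therefore keep shifting probability to messages whose values lie below those used so far. Each message can serve this purpose only a bounded amount, because its value never comes back down. The need arises at about $\ln L$ separate scales, which exhausts a small alphabet.

**Corollary 1:** For all $K\ge2$ and $L\ge16$,

$$c\left(1+\frac{\ln L}{K^2(\ln\ln L)^{3/2}}\right)\le v^*(K,L)\le C\left(1+\frac{\ln L}{K^2}\right). \tag{15}$$

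For each fixed $\Lambda>1$, the least integer $b\geq1$ with $v^*(2^b,L)\le\Lambda$ is

$$b=\tfrac12\log_2\ln L+O(1), \tag{16}$$

where the $O(1)$ term is bounded in terms of $\Lambda$ alone.

*Proof:* The upper bound in (15) is Theorem 2. The lower bound is immediate if $K^2\ge\ln L$ or $v^*\ge\ln L$. Otherwise, apply the second bound in (14) with $\Lambda=2v^*$, for which $\ln(K\Lambda)\le C\ln\ln L$. For (16), use (13) with $\epsilon=(\Lambda-1)/2$, and the first bound in (14) with $2\Lambda$ in place of $\Lambda$. □

At one bit per sensor, $v^*(2,L)=(\ln L)^{1-o(1)}$. Unrestricted decoding attains a constant factor [4], so the worst-case loss due to convexity is unbounded.

*Remark 1:* Theorem 3 concerns the worst $\theta$ for a given design, and it applies to each realization of a randomly chosen design. Theorem 1 shows that it has no analogue for $\bar v$.

## VI. MLE With a Concave Log-Likelihood

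We now require the objective to be the negative log-likelihood, as in [1]. Let $I_k(\theta)\le1$ be the Fisher information of type $k$, and let $I:=\langle I_k\rangle$. Define

$$\kappa_k(\theta):=\max_y\,(\ln q_{k,y})''(\theta). \tag{17}$$

The network's log-likelihood is concave on $[0,L]$ for every set of messages exactly when $\langle\kappa_k\rangle\le0$ there. We call such a design *concave*.

The MLE of a concave design is a convex estimator. To see this, choose functions $\chi_k$ with $\chi_k''=\kappa_k-\langle\kappa_k\rangle$ and $\chi_k(0)=\chi_k'(0)=0$. Then each loss

$$\ell_{k,y}=-\ln q_{k,y}+\chi_k \tag{18}$$

is convex, and the objective is unchanged because $\langle\chi_k\rangle=0$. Here $V_k=S_k=I_k$, so $v=1/I$ is the normalized Cramér–Rao lower bound (CRLB). The same shift shows that Theorem 3 covers any twice continuously differentiable losses whose sum is convex for every set of messages.

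### A. Equal Message Lengths

The designs of [1] have $\kappa_k\le0$ for every type. We first record what this stronger condition costs.

**Proposition 2:** If $\kappa_k\le0$ on $[0,L]$ for every $k$, then $\bar v\ge\max\{1,L/(4K)\}$. For every $\epsilon>0$, interval quantizers achieve $v_{\max}\le1+\epsilon+C_\epsilon L/K$.

Allowing sensors to offset one another's curvature halves the number of bits, and no further saving is possible.

**Theorem 4:** Every concave $K$-level design satisfies

$$\bar v\ge\max\left\{1,\frac{L}{2\pi K^2}\right\}. \tag{19}$$

For every $\epsilon>0$ there is a concave $K$-level design, using private randomness, with $v_{\max}\le1+\epsilon+C_\epsilon L/K^2$.

At $K=2$, Theorem 4 extends the linear growth found for thresholds in [1] to every design with a concave log-likelihood. Comparison with Theorem 1 shows that this growth comes from requiring the convex objective to be the negative log-likelihood.

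### B. Unequal Message Lengths and the Per-Bit CRLB

Now let type $k$ send a fixed number $b_k\ge1$ of bits, so that $K_k=2^{b_k}$. Write $b:=\langle b_k\rangle$. In the spirit of [1, Definition 1], the per-bit CRLB is $b\,v_{\max}$. The uniform quantizer gives a value of order $\log_2L$.

**Theorem 5:** As $L\to\infty$, the infimum of $b\,v_{\max}$ over concave designs with type-dependent fixed message lengths is

$$(1+o(1))\log_2\ln L. \tag{20}$$

The same holds for $b\,\bar v$. More precisely, for every $\epsilon>0$ and all large $L$, some concave design has $v_{\max}\le1+\epsilon$ and $b\le\log_2\ln L+C_\epsilon$.

Proposition 2 and Theorems 4 and 5 are proved in Appendix E.

## VII. Concluding Remarks

Convexity has an unavoidable bandwidth cost, but that cost is doubly logarithmic in the range of the parameter. An estimator that minimizes a sum of convex losses approaches the sample mean uniformly with $\frac12\log_2\ln L+O(1)$ bits per sensor, and it cannot do so with fewer. A concave log-likelihood requires $\frac12\log_2L+O(1)$ bits from some sensors, but only about $\log_2\ln L$ bits on average.

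These results concern a scalar parameter, fixed-length messages, and the asymptotic variance of a fixed design. They do not cover convex programs with shared auxiliary variables. The constants in the constructions have not been optimized, and we make no claim for moderate $L$ or small $N$. Whether the factor $(\ln\ln L)^{3/2}$ in (15) can be removed remains open.

## Appendix A
## Proof of Proposition 1

Consistency gives (5) wherever all the $\psi_{k,y}$ are continuous, which excludes at most countably many points. Taking limits shows that (5) holds at every $\theta$ for both the left and the right derivatives. The difference of these two equations is a combination of nonnegative jumps with positive coefficients. Hence there are no jumps.

Applying (5) at $t$ and then (2) gives

$$\langle\mathrm E_\theta\psi_{k,y}(t)\rangle=\Big\langle\sum_y[q_{k,y}(\theta)-q_{k,y}(t)]\psi_{k,y}(t)\Big\rangle=(t-\theta)(S(\theta)+o(1)) \tag{21}$$

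as $t\to\theta$. The left side is nondecreasing in $t$, so $S\ge0$. The Cauchy–Schwarz inequality gives $S\le\sqrt V$.

Suppose $S(\theta)>0$. Put $t=\theta+s/\sqrt N$ and $G_N=N^{-1/2}\sum_n\psi_{k_n,y(n)}(t)$. The summands are bounded and independent, so $G_N$ converges in distribution to $\mathcal N(sS,V)$. By convexity,

$$\{G_N>0\}\subseteq\{\hat\theta\le t\}\subseteq\{G_N\ge0\},$$

which proves (6). □

## Appendix B
## Proof of Lemma 1

Let $\nu(iP)$ be the $i$th entry of $\omega_D$, counting from zero. Interpolate linearly, and extend $\nu$ by constants at both ends. Then $|\nu'|\le1/P$, and $\nu$ differs from the level by at most one at every allotted integer.

At an integer of level $j$, one counter of weight $4^j$ rises and at most three counters of weight $4^{j-1}$ fall. Hence $\sum g_{j,m}$ jumps upward by at least $4^{j-1}$. The absolute jumps of the individual terms sum to at most $2\cdot4^j$.

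If $\Delta_i$ is the jump of the sum at $i$, then $M'(t)=\sum_i\Delta_i\phi(t-i)$. Keeping only the integer nearest to $t$ gives $M'(t)\ge4^{-5/2}\phi(1/2)\mu(t)$.

There are at most $|w|+1$ integers between $t$ and $t+w$. Those that are allotted have level at most $\nu(t)+|w|+1$. Therefore, for $\alpha\in\{0,1/4\}$,

$$\sum_{j,m}2^{\alpha j}|g_{j,m}(t+w)-g_{j,m}(t)|\le C(|w|+1)\,8^{|w|}\,2^{\alpha\nu(t)}\mu(t).$$

Squaring and taking expectations gives both variance bounds in (11).

Finally, the value $j$ occurs at most $3\cdot2^{D-j}$ times in $\omega_D$. For $P=1$,

$$\int_0^L2^{\nu/2}dt\le\sum_j3\cdot2^{D-j}\,2^{(j+1)/2}\le CL.\qquad\square$$

## Appendix C
## Proof of Theorem 2

Fix a small rational $\eta\in(0,1/2)$ and set $\tau=\eta$. Choose $R\ge1$ so that

$$2\,\mathrm E\big[|w|(|w|+1)\mathbf 1\{|w|>R-1\}\big]\le\eta/2. \tag{22}$$

If $K<4R/\tau$, the claim follows from Theorem 1 by enlarging $C_\epsilon$. Assume therefore that $\Pi:=K\tau\ge4R$.

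Let $h$ be the odd, continuous, $\Pi$-periodic function that equals $u$ on $[-R,R]$ and is linear on $[R,\Pi-R]$. Then $|h(u)|\le\min\{R,|u|\}$ and $h'\ge-4R/\Pi$.

*1) The design:* The $K$-level counters share a total frequency $\eta$ equally. The remaining frequency is shared equally by $n_0$ periodic types. Type $i\in\{0,\dots,n_0-1\}$ rounds $x$ to the nearest point $Q_i(x)$ of $\tau(\mathbf Z+i/n_0)$ and sends $y=Q_i(x)\bmod\Pi$. This message has $K$ possible values.

Define

$$e(t):=\int\phi(x-t)\,\frac1{n_0}\sum_ih(t-Q_i(x))\,dx.$$

For each $x$, the errors $Q_i(x)-x$ form a grid of spacing $\tau/n_0$ in $[-\tau/2,\tau/2]$. The average over $i$ and its derivative in $t$ are therefore Riemann sums of $h$ and $h'$, both of which have bounded variation over a period. As $n_0\to\infty$, they converge uniformly to $h_\tau(t-x)$ and $h_\tau'(t-x)$, where $h_\tau$ is the centered moving average of $h$ over a window of length $\tau$. Since $h_\tau$ is odd, $\int\phi(x-t)h_\tau(t-x)dx$ vanishes identically. Thus $\|e\|_\infty+\|e'\|_\infty\to0$.

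Put $\lambda(t)=\delta K\mu(t)$, with $\delta>0$ to be chosen, and define

$$\psi_{k,y}(t)=\begin{cases}-g_k(y)/\rho_k,&\text{counters},\\[2pt] \dfrac{\lambda(t)[h(t-y)-e(t)]+M(t)}{1-\eta},&\text{periodic types}.\end{cases} \tag{23}$$

Equation (5) holds by construction.

*2) Convexity:* The counters have linear losses. Since $|\mu'|\le\mu\ln4/(K-1)$, we have almost everywhere

$$\frac{d}{dt}[\lambda(t)h(t-y)]\ge-\delta(4R/\tau+3R)\mu(t).$$

Choose $\delta$, depending only on $\eta$, so that the right side is at least $-c_1\mu/2$. Then choose $n_0$ so large that $|(\lambda e)'|\le c_1\mu/2$. Because $M'\ge c_1\mu$, every function in (23) is nondecreasing. Together with (5), this makes (23) a convex estimator.

*3) Variance:* We have $|Q_i(\theta+w)-\theta-w|\le\tau/2$. With (22), this gives

$$\mathrm E[w\,h(Q_i-\theta)]\ge1-\eta,\qquad\mathrm E[h^2(Q_i-\theta)]\le(1+\eta)^2.$$

Hence $S\ge M'+(1-\eta)\lambda\ge(1-\eta)\lambda$. By Lemma 1,

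$$V\le\frac{(1+\eta)^2}{1-\eta}\lambda^2+\frac{C(D+1)}{\eta}\mu^2.$$

It follows that

$$v_{\max}\le\frac{(1+\eta)^2}{(1-\eta)^3}+\frac{C\ln L}{\eta\,\delta^2K^2}.$$

Taking $\eta$ small in terms of $\epsilon$ proves (13). □

## Appendix D
## Proof of Theorem 3

We begin with three lemmas. The first two hold for every convex estimator and allow unequal alphabet sizes. For real $a$, let

$$\mathcal Y_k(a,\theta):=\{y:\psi_{k,y}(\theta)\le a\},$$

$$p_k(a,\theta):=\sum_{y\in\mathcal Y_k(a,\theta)}q_{k,y}(\theta),\qquad\dot p_k(a,\theta):=\sum_{y\in\mathcal Y_k(a,\theta)}q'_{k,y}(\theta).$$

By convexity, the set $\mathcal Y_k(a,\theta)$ can only shrink as $\theta$ increases.

For Lipschitz $g$, identity (2) and $\sum_yq'_{k,y}=0$ give

$$\int g'(a)\,\dot p_k(a,\theta)\,da=-\mathrm E_\theta[w\,g(\psi_{k,y}(\theta))]. \tag{24}$$

A 1-Lipschitz map does not increase variance. Taking $g'=1$ and $g'=\mathrm{sign}\,\dot p_k$ in (24), and applying (2) to an indicator, we obtain

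$$S_k=\int\dot p_k\,da,\qquad\int|\dot p_k|\,da\le\sqrt{V_k},\qquad|\dot p_k|\le\sqrt{p_k(1-p_k)}. \tag{25}$$

For a closed interval $J\subset(0,L)$, put $r(J):=\int_JS\,d\theta$ and

$$F(J):=\Big\langle\int\Big[\sup_{t\in J}p_k(a,t)-p_k(a,\theta)\Big]da\Big\rangle,\qquad B(J):=\Big\langle\int\Big[p_k(a,\theta)-\inf_{t\in J}p_k(a,t)\Big]da\Big\rangle. \tag{26}$$

The integral of a difference of distribution functions is a difference of means. By (5), therefore, $F$ and $B$ do not depend on the reference point $\theta$. Both are nonnegative and increase under inclusion of intervals.

The reflection $x\mapsto L-x$, $t\mapsto L-t$ produces another convex estimator and interchanges $F$ and $B$. Every statement below about $F$ to the right of a point thus has a counterpart for $B$ to its left.

Let $O_k(J):=\int[\sup_Jp_k-\inf_Jp_k]\,da$, so that $\langle O_k\rangle=F+B$.

**Lemma 2:** For every $a$,

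$$\int_J\dot p_k(a,\theta)\,d\theta\le K_k\Big[\sup_Jp_k(a,\cdot)-\inf_Jp_k(a,\cdot)\Big]. \tag{27}$$

Consequently $\int_JS_k\le K_kO_k(J)$. If all $K_k\le K$, then

$$r(J)\le K[F(J)+B(J)]. \tag{28}$$

*Proof:* We have $\dot p_k=0$ when $\mathcal Y_k(a,\theta)$ is empty or is the whole alphabet. The rest of $J$ consists of at most $K_k-1$ intervals on which this set is constant. On each of them, $\dot p_k$ is the derivative of $p_k$, so its integral is at most the bracket in (27). Integrating over $a$ and averaging over types gives the other two claims. □

Fix $\theta_0$. For $\theta\ge\theta_0$, let

$$p_k^*(a,\theta):=\sup_{\theta_0\le t\le\theta}p_k(a,t),\qquad f_k(\theta):=\int[p_k^*(a,\theta)-p_k(a,\theta_0)]\,da.$$

Then $f(\theta):=\langle f_k(\theta)\rangle=F([\theta_0,\theta])$.

**Lemma 3:** The function $f_k$ is nondecreasing and locally Lipschitz. There is a nondecreasing function $u_k$ with values in $[0,\pi K_k]$ such that, almost everywhere,

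$$f_k'\le\sqrt{V_k},\qquad(f_k')^2\le V_k\,u_k'. \tag{29}$$

For the losses (18), we also have $f_k'\le u_k'$.

*Proof:* We drop the subscript $k$. For $t\ge\theta$,

$$p(a,t)\le\sum_{y\in\mathcal Y(a,\theta)}q_y(t).$$

The derivative of the right side in $t$ is at most $1/2$, so $p^*(a,\cdot)$ is Lipschitz. Its upper right derivative is zero where $p<p^*$, and is at most $\max\{\dot p,0\}$ where $p=p^*$. Locally only a bounded range of $a$ contributes to $f$, so $f$ is locally Lipschitz.

Let $a_1<\dots<a_m$ be the distinct values of $\psi_y(\theta)$. For $i<m$, put $d_i=a_{i+1}-a_i$, $p_i=p(a_i,\theta)\in(0,1)$ and $\dot p_i=\dot p(a_i,\theta)$. Call $i$ *active* if $\dot p_i>0$ and $p^*(a_i,\theta)=p_i$.

If $p=p^*$ at some $a\in[a_i,a_{i+1})$, then $p^*(a_i,\theta)\le p^*(a,\theta)=p_i$. So equality also holds at $a_i$. Fatou's lemma for the bounded difference quotients now gives

$$f'\le\sum_{i\text{ active}}d_i\dot p_i. \tag{30}$$

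With (25), this proves the first bound in (29).

Next define

$$u(\theta):=\sum_y2\arcsin\sqrt{p^*(\psi_y(\theta),\theta)}. \tag{31}$$

Each term lies in $[0,\pi]$. Each term is nondecreasing, because $\psi_y$ is nondecreasing and $p^*$ is nondecreasing in both arguments.

Let $i$ be active and let $s>0$ be small. Among the messages with $\psi_y(\theta)=a_i$, take one that maximizes $\psi_y(\theta+s)$. By continuity, it maximizes $\psi_y(\theta+s)$ over all of $\mathcal Y(a_i,\theta)$. For this message, the quantity under the square root in (31) increases from $p_i$ to at least $p_i+s\dot p_i+o(s)$. Different indices $i$ give different messages. Using (25), we conclude that almost everywhere

$$u'\ge\sum_{i\text{ active}}\frac{\dot p_i}{\sqrt{p_i(1-p_i)}}\ge\sum_{i\text{ active}}\frac{\dot p_i^2}{p_i(1-p_i)}. \tag{32}$$

We can write $\psi_y(\theta)=a_m-\sum_id_i\mathbf 1\{\psi_y(\theta)\le a_i\}$. Indicators of nested events have nonnegative covariances, so $V\ge\sum_id_i^2p_i(1-p_i)$. The Cauchy–Schwarz inequality applied to (30) and (32) proves the second bound in (29).

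For the losses (18), the score $q_y'/q_y$ equals $\chi'-\psi_y$. Its conditional mean on $\mathcal Y(a_i,\theta)$ is $\dot p_i/p_i\ge\chi'-a_i$. Its conditional mean on the complement is $-\dot p_i/(1-p_i)\le\chi'-a_{i+1}$. Subtracting gives $d_i\le\dot p_i/[p_i(1-p_i)]$. Then (30) and (32) give $f'\le u'$. □

From now on, assume that all $K_k\le K$, that $S>0$, and that $V\le\Lambda S^2$. By Proposition 1, $\Lambda\ge1$. Averaging (29) over types, with $u:=\langle u_k\rangle$, yields

$$f'\le\sqrt\Lambda\,S,\qquad(f')^2\le\Lambda S^2u',\qquad\int u'\,d\theta\le\pi K. \tag{33}$$

Put

$$\tilde f:=f+\sqrt{V(\theta_0)},\qquad T:=2\sqrt{\ln(40\Lambda)},\qquad\beta:=1536\Lambda^2K.$$

**Lemma 4:** For every $\theta\ge\theta_0$,

$$S(\theta)\le3T\tilde f(\theta),\qquad r([\theta_0,\theta])\le\beta\tilde f(\theta). \tag{34}$$

*Proof:* Let $m_k=\mathrm E_{\theta_0}\psi_{k,y}(\theta_0)$ and $z=\psi_{k,y}(\theta)-m_k$. The negative part of $z$ satisfies

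$$\mathrm E_\theta z^-=\int_{a<m_k}p_k(a,\theta)\,da\le\sqrt{V_k(\theta_0)}+f_k(\theta).$$

By (5), $\langle\mathrm E_\theta z\rangle=0$. Hence

$$\langle\mathrm E_\theta|z|\rangle\le2\tilde f(\theta). \tag{35}$$

The variable $w\mathbf 1\{|w|>T\}$ has mean zero and second moment at most $\sqrt6\,e^{-T^2/4}\le1/(16\Lambda)$. Splitting $S=-\langle\mathrm E_\theta[wz]\rangle$ according to whether $|w|\le T$ gives

$$S\le2T\tilde f+\sqrt{V/(16\Lambda)}\le2T\tilde f+S/4.$$

This proves the first claim.

For the second, fix $\theta_1\ge\theta_0$, put $A=384\Lambda^2\tilde f(\theta_1)$, and consider $\theta\in[\theta_0,\theta_1]$. Write $z=z_1+z_2$, where $z_1$ is $z$ clipped to $[-A,A]$. Let $\epsilon_k=\Pr_\theta\{|z|>A\}$. We have $\mathrm{var}(z_2)\le V_k$, and we claim that

$$|\mathrm E_\theta[wz_2]|\le\sqrt{2V_k}\,(3\epsilon_k)^{1/4}. \tag{36}$$

If $\epsilon_k>1/2$, this follows from $|\mathrm E_\theta[wz_2]|\le\sqrt{V_k}$. If $\epsilon_k\le1/2$, then $(\mathrm Ez_2)^2\le\epsilon_k\mathrm Ez_2^2$, so $\mathrm Ez_2^2\le2V_k$. Also $\mathrm E[w^2\mathbf 1\{|z|>A\}]\le\sqrt{3\epsilon_k}$, and (36) follows from the Cauchy–Schwarz inequality.

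By (35) and Markov's inequality, $3\langle\epsilon_k\rangle\le1/(64\Lambda^2)$. The average of (36) over types is therefore at most $\sqrt{2V}\,(64\Lambda^2)^{-1/4}\le S/2$. By (24),

$$\frac{S(\theta)}2\le-\langle\mathrm E_\theta[wz_1]\rangle=\Big\langle\int_{|a-m_k|\le A}\dot p_k(a,\theta)\,da\Big\rangle.$$

Integrate over $[\theta_0,\theta_1]$ and use (27), whose bracket is at most one. This gives $r([\theta_0,\theta_1])\le4AK=\beta\tilde f(\theta_1)$. □

*1) The first bound in (14):* Let $\Theta=[L/4,3L/4]$. Let $\theta_0$ minimize $S$ on $\Theta$, and let $\theta_1=3L/4$. Put $X=\ln[\tilde f(\theta_1)/\tilde f(\theta_0)]$. Integration by parts and the second bound in (34) give

$$\int_{\theta_0}^{\theta_1}\frac S{\tilde f}\,d\theta=\frac{r([\theta_0,\theta_1])}{\tilde f(\theta_1)}+\int_{\theta_0}^{\theta_1}\frac{r([\theta_0,\theta])\,f'}{\tilde f^2}\,d\theta\le\beta(1+X).$$

By (33), the Cauchy–Schwarz inequality and the first bound in (34),

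$$X^2=\Big(\int\frac{f'}{\tilde f}\Big)^2\le\pi K\Lambda\int\frac{S^2}{\tilde f^2}\le3\pi K\Lambda T\beta\,(1+X).$$

Hence $X\le1+3\pi K\Lambda T\beta\le CK^2\Lambda^4$. It follows from (34) that $r([\theta_0,\theta_1])\le\beta e^X\sqrt\Lambda\,S(\theta_0)$. Adding the reflected bound for the part of $\Theta$ to the left of $\theta_0$, we obtain

$$r(\Theta)\le e^{X_0}\min_\Theta S,\qquad X_0:=CK^2\Lambda^4. \tag{37}$$

Since $r(\Theta)\ge(L/2)\min_\Theta S$, this proves $\ln L\le CK^2\Lambda^4$.

*2) The second bound in (14):* Put $H=4K\sqrt\Lambda$ and $n_1=\lceil4HX_0\rceil+4$. Then $\ln n_1\le C\ln(K\Lambda)$.

Take an interval in $\Theta$ of length at least $n_1$, and cut it into equal pieces $J_1,\dots,J_{n_1}$. We claim that there are $i<j$ such that the interval $G$ between $J_i$ and $J_j$ satisfies

$$r(G)\ge H\max\{r(J_i),r(J_j)\}. \tag{38}$$

Suppose not, and let $J_i$ have the least value of $r$. By symmetry, assume that at least $(n_1-1)/2$ pieces lie to its right. Put $R_j=r(J_{i+1})+\dots+r(J_j)$. The failure of (38) gives $R_j>(1+1/H)R_{j-1}$ for $j\ge i+2$. Each piece has length at least one, so $R_{i+1}\ge\min_\Theta S$. Thus

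$$r(\Theta)\ge(1+1/H)^{(n_1-3)/2}\min_\Theta S>e^{X_0}\min_\Theta S,$$

which contradicts (37). This proves the claim.

By (28), either $F(G)\ge r(G)/(2K)$ or $B(G)\ge r(G)/(2K)$. Retain $J_i$ in the first case, and $J_j$ otherwise. Starting from $\Theta$, carry out this step $m=\lfloor\ln(L/2)/\ln n_1\rfloor$ times, each time inside the retained piece. The resulting intervals $G$ have disjoint interiors, and the last retained piece has length at least one.

Now let $\theta_0$ minimize $S$ on that last piece, and define $f$, $\tilde f$ and $u$ from this point. By reflection, we may assume that at least $m/2$ steps fell in the first case.

Consider one such step. Write $G=[t_1,t_2]$, and let $J$ be the retained piece. It contains $\theta_0$ and ends at $t_1$. By monotonicity of $F$,

$$f(t_2)\ge F(G)\ge r(G)/(2K).$$

Also $S(\theta_0)\le r(J)$. With (33) and (38), this shows that both $f(t_1)$ and $\sqrt{V(\theta_0)}$ are at most

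$$\sqrt\Lambda\,r(J)\le r(G)/(4K)\le f(t_2)/2.$$

In particular, (34) gives $S\le\frac92Tf(t_2)$ on $G$. Therefore

$$\frac{f(t_2)^2}4\le\Big(\int_Gf'\Big)^2\le\Lambda\int_GS^2\int_Gu'\le\frac92\Lambda Tf(t_2)\,r(G)\int_Gu'\le9\Lambda TKf(t_2)^2\int_Gu'.$$

Each of these steps thus contributes at least $1/(36\Lambda TK)$ to $\int u'$. The total is at most $\pi K$, so $m\le72\pi\Lambda TK^2$. Finally, $\ln(L/2)<(m+1)\ln n_1$ gives $\ln L\le CK^2\Lambda\ln^{3/2}(K\Lambda)$. □

## Appendix E
## Proofs of Proposition 2 and Theorems 4 and 5

The constructions use two kinds of sensors.

**Lemma 5:** There is a $K$-level design with interval cells such that, on $[0,L]$, every $\kappa_k\le0$ and

$$I\ge-\langle\kappa_k\rangle\ge c\min\{1,K/L\}.$$

*Proof:* Use $\lceil(\lceil L\rceil+1)/(K-1)\rceil$ equally frequent types. Give each type $K-1$ thresholds at consecutive integers, so that the thresholds together include $0,\dots,\lceil L\rceil$.

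We have $(\ln q_{k,y})''=\mathrm{var}_\theta(x\mid y)-1$, and this is nonpositive for interval cells [1, Proposition 4]. Suppose that $\theta$ is within $1/2$ of a threshold of type $k$. Its bounded cells have length one, so their conditional variances are at most $1/4$.

Its two unbounded cells restrict $w$ or $-w$ to $(-\infty,a]$ for some $a\le1/2$. The corresponding variance is continuous in $a$, is less than one, and tends to zero as $a\to-\infty$. Hence $\kappa_k(\theta)\le-c$. Every $\theta\in[0,L]$ has at least one such type. Finally, $I_k=-\sum_yq_{k,y}(\ln q_{k,y})''\ge-\kappa_k$. □

**Lemma 6:** For every $\epsilon\in(0,1)$ and all $K\ge K_\epsilon$, there is a privately randomized $K$-level quantizer with $I\ge1-\epsilon$ and $\kappa\le C_\epsilon/K$ on the whole line.

*Proof:* Fix $\tau\in(0,1]$ and $\alpha\ge1$, and let $\Pi=K\tau$. Let $g$ be the $\Pi$-periodic function that has integral one over a period and satisfies

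$$g(z)\propto\exp[-\alpha(|z|-z^2/\Pi)],\qquad|z|\le\Pi/2.$$

The derivative of $\ln g$ is continuous at odd multiples of $\Pi/2$ and jumps downward at multiples of $\Pi$. Hence $\ln g(z)-\alpha z^2/\Pi$ is concave on the line.

The sensor draws $z$ from $g$ on $[-\Pi/2,\Pi/2]$ and sends $y=\mathrm{round}[(x+z)/\tau]\bmod K$. Then

$$q_y(\theta)=\tau\int g(\theta-y\tau-s)\,\phi_\tau(s)\,ds,$$

where $\phi_\tau$ is the density of $w$ plus an independent uniform variable on $[-\tau/2,\tau/2]$. The conditional variance of that uniform variable given the sum is at most $1/4$, so $(\ln\phi_\tau)''\le-3/4$.

Since $(\theta-s)^2\le2\theta^2+2s^2$, the function

$$\ln g(\theta-y\tau-s)+\ln\phi_\tau(s)-2\alpha\theta^2/\Pi$$

is jointly concave in $(\theta,s)$ once $\Pi\ge6\alpha$. Marginals of log-concave functions are log-concave [14]. Therefore $(\ln q_y)''\le4\alpha/(K\tau)$.

By (2), the score of the message is $\mathrm E_\theta[w\mid y]$. So for any function $\xi$ of the message,

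$$I(\theta)\ge1-\mathrm E_\theta(w-\xi)^2. \tag{39}$$

Take $\xi$ to be the representative of $y\tau-\theta$ modulo $\Pi$ in $[-\Pi/2,\Pi/2)$. It is the reduction modulo $\Pi$ of $w+z+e$, where the rounding error satisfies $|e|\le\tau/2$. Thus

$$|\xi-w|\le|z|+\tau/2+2|w+z+e|\,\mathbf 1\{|w+z+e|\ge\Pi/2\}.$$

The density of $z$ is at most $C\alpha e^{-\alpha|z|/2}$. Choosing $\tau$ small, $\alpha$ large and then $K_\epsilon$ large makes $\mathrm E_\theta(w-\xi)^2\le\epsilon$ for all $\theta$. □

*1) Proposition 2:* Each $q_{k,y}$ is unimodal on $[0,L]$, and $|q'_{k,y}|\le\sqrt{q_{k,y}}$ by (2). Hence

$$\int_0^L\frac{(q'_{k,y})^2}{q_{k,y}}\le\int_0^L\frac{|q'_{k,y}|}{\sqrt{q_{k,y}}}\le4.$$

So $\int_0^LI\le4K$, and Jensen's inequality gives the lower bound.

For the upper bound, (39) shows that a uniform quantizer on $[-R,L+R]$, with a small step and large $R$, attains $v_{\max}\le1+\epsilon$ using at most $C_\epsilon L$ levels. If $K$ is smaller than this, Lemma 5 gives $v_{\max}\le C\max\{1,L/K\}\le C_\epsilon L/K$. □

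*2) Theorem 4:* Let $J$ be a closed interval in $(0,L)$, and take $\theta_0$ to be its left end. Since $V_k=I_k\le1$, Lemma 3 gives $f_k\le\min\{\pi K_k,L\}$ on $J$. Together with the reflected bound,

$$\langle O_k(J)\rangle=F(J)+B(J)\le2\pi\langle\min\{K_k,L\}\rangle. \tag{40}$$

For $K_k=K$, combine this with (28) and let $J$ increase to $(0,L)$. We obtain $\int_0^LI\le2\pi K^2$, and Jensen's inequality gives (19).

For the upper bound, suppose first that $K\ge K_\epsilon$. Give frequency $\zeta$ to the quantizer of Lemma 6 and frequency $1-\zeta$ to the design of Lemma 5. The mixture is concave provided

$$\zeta C_\epsilon/K\le(1-\zeta)\,c\min\{1,K/L\}.$$

We may therefore choose $\zeta$ with $1/\zeta\le1+C_\epsilon(1/K+L/K^2)$, and then $v_{\max}\le1/[\zeta(1-\epsilon)]$. Enlarging $K_\epsilon$ makes the term $C_\epsilon/K$ smaller than $\epsilon$. Rescaling $\epsilon$ gives the claim. For $K<K_\epsilon$, Lemma 5 alone gives $v_{\max}\le CL\le C_\epsilon L/K^2$. □

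*3) Theorem 5:* On $[2,L]$, the function $s/\log_2s$ is largest at $s=L$. Hence $\min\{K_k,L\}\le Lb_k/\log_2L$, and (40) gives

$$\langle O_k(J)\rangle\le2\pi Lb/\log_2L.$$

Fix $K_0>1$. The types with $K_k>K_0$ have total frequency at most $b/\log_2K_0$, and each has $I_k\le1$. For the remaining types, Lemma 2 gives $\int_JI_k\le K_0O_k(J)$. Letting $J$ increase to $(0,L)$,

$$\frac1{\bar v}\le\frac1L\int_0^LI\,d\theta\le b\left(\frac1{\log_2K_0}+\frac{2\pi K_0}{\log_2L}\right). \tag{41}$$

With $K_0=\ln L/(\ln\ln L)^2$, this yields $b\,v_{\max}\ge b\,\bar v\ge(1-o(1))\log_2\ln L$.

For the upper bound, use two types. The first is the quantizer of Lemma 6, with $K$ a power of two in $[\ln L,2\ln L)$. The second is the quantizer of Lemma 5 with its number of levels a power of two in $[L+3,4L]$. This is a single type, and it has $\kappa\le-c$ on $[0,L]$.

A frequency of $C_\epsilon/K$ for the second type makes the design concave. For large $L$ this frequency is below $\epsilon$, so $v_{\max}\le(1-\epsilon)^{-2}$. The average message length satisfies

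$$b\le\log_2K+\frac{C_\epsilon}K(\log_2L+2)\le\log_2\ln L+C_\epsilon.$$

Since $\epsilon$ is arbitrary, the theorem follows. □
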